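# Project, Then Restart: A Short Proof of the Regret Bounds for Trust-Region Bayesian Optimisation over Categorical and Mixed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee for CASMOPOLITAN (Wan et al., 2021) bounds its regret over restarts by the information gain of a categorical or mixed kernel. We give a short, self-contained analysis. One determinant inequality bounds both information gains, and one Gram–Schmidt orthogonalisation reduces the regret analysis to scalar estimates. The original argument needs the auxiliary model to observe each restart centre, which the original algorithm does not arrange. We show that the mixed-space theorem is false without this observation. With it, we prove both regret inequalities with their original exploration parameters and, for normalised kernels, their original constant. In categorical spaces we also prove the claimed rate for the unchanged algorithm.

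## 1 Introduction

Bayesian optimisation in high dimensions often confines its Gaussian process (GP) surrogate to a trust region and restarts when that region collapses. CASMOPOLITAN (Wan et al., 2021) applies this idea to categorical and mixed inputs. It chooses each restart by maximising an upper confidence bound (UCB) of an auxiliary GP. We mark results from that paper with a W. Its main guarantee consists of the regret bounds in Theorems W3.3 and W3.4, which incorporate the information-gain bounds of Theorem W3.1.

The published proof has many parts. It diagonalises a kernel matrix entry by entry, imports two composition theorems, and proves a local convergence theorem. It then invokes the confidence theorem and variance lemmas of Srinivas et al. (2010). This last step has a gap: the lemmas sum posterior variances at the points a GP *observes*, whereas the proof sums them at restart centres that the auxiliary GP need never observe.

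Our contributions are as follows.

- We prove Theorem W3.1 in full, with explicit constants, from one inequality for log-determinants.
- We prove the inequalities of Theorems W3.3 and W3.4 when the auxiliary GP also observes the centres. The proof uses no local convergence theorem, Freedman inequality, Gaussian mixture or vector-valued concentration result.
- We show that Theorem W3.4 cannot be proved verbatim, since the unchanged algorithm can have linear regret. In categorical spaces the unchanged algorithm does attain the stated rate, although there we do not obtain the stated constant.

## 2 Related work

**Information gain.** Krause and Ong (2011) bound the information gain of sums and finite-rank products of kernels. The shortest treatment we know of bounds like Theorem W3.1 is that of Zhao et al. (2025, App. C.3). They handle the categorical kernel through its nonzero eigenvalues and cite Krause and Ong for the mixed kernel. We use the same ideas of finite rank and subadditivity, but prove everything from a single inequality.

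**Confidence bounds.** Srinivas et al. (2010), following Dani et al. (2008), track the squared estimation error in a changing reproducing kernel Hilbert space (RKHS) norm. They control it by Freedman's inequality and an induction. Later proofs integrate supermartingales against a Gaussian measure (Abbasi-Yadkori et al., 2011; Whitehouse et al., 2023; Flynn and Reeb, 2025) or use Pinelis' vector inequality (Martinez-Taboada et al., 2025).

We track essentially the quantity of Srinivas et al., but obtain it from Pythagoras' theorem and bound it by solving a linear inequality. The Pythagorean step is a geometric form of the ridge regression identity of Zhdanov and Kalnishkan (2013). Pairing a deterministic regression inequality with a scalar supermartingale is also the idea behind Abbasi-Yadkori et al. (2012) and Chen et al. (2026). Our passage from confidence bounds to regret is that of Srinivas et al.

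**Restarts.** Eriksson and Poloczek (2021) prove consistency of a trust-region method from its random initial points. Random sampling plays a similar role in our results for the unchanged algorithm.

## 3 UCB Restarts in Categorical and Mixed Search Spaces

**Problem Statement.** Let $\mathcal H$ be a product of $d_h$ finite sets, with $N=|\mathcal H|\ge2$. The objective $f$ is defined on $\mathcal H$ or on $\mathcal H\times\mathcal X$ and is maximised at $z^*$. The $i$-th local run starts from a centre $c_i$ and returns a point $z_i^*$. The regret after $I$ completed runs is
$$R_I=\sum_{i=1}^I\big(f(z^*)-f(z_i^*)\big).$$

The auxiliary GP has fixed hyperparameters and noise parameter $\sigma>0$. It is fitted to an *archive* of pairs $(p_j,y_j)$, where $y_j=f(p_j)+\sigma\xi_j$. The $\xi_j$ are independent standard normal variables unless stated otherwise. Write $\mu_n$ and $s_n^2$ for the posterior mean and variance given the first $n$ entries. If $n_i$ entries precede run $i$, with $n_1=0$, then
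$$c_i\in\arg\max_z\ \mu_{n_i}(z)+\sqrt{\beta_i}\,s_{n_i}(z).\tag{1}$$

### 3.1 Categorical Search Space

**Kernel.** For lengthscales $\ell_r>0$ and an output scale $\omega>0$, let
$$k_h(h,h')=\omega\exp\Big(\frac1{d_h}\sum_{r=1}^{d_h}\ell_r\mathbf 1\{h_r=h'_r\}\Big),\qquad \kappa_h=k_h(h,h).$$
Wan et al. write this kernel with $\omega=1$. Its Gram matrix on $\mathcal H$ is positive definite, being $\omega$ times the Kronecker product of the matrices $\mathbf 1\mathbf 1^\top+(e^{\ell_r/d_h}-1)\mathrm{Id}$.

**Archive.** We consider two rules for extending the archive at run $i$.

- *Original rule.* Append $z_i^*$. If an earlier run returned the same point, append an independent uniformly random point instead.
- *Amended rule.* Append $c_i$, followed by at most one further point, such as the one given by the original rule.

The amendment costs at most one extra evaluation per restart.

### 3.2 Extension to Mixed Search Spaces

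Given a bounded nonzero kernel $k_x$ on $\mathcal X$ and $\lambda\in[0,1]$, the mixed kernel is
$$k=\lambda k_hk_x+(1-\lambda)(k_h+k_x).$$
The restart and archive rules are as above. In either setting, let $\kappa$ be an upper bound on the diagonal of the auxiliary kernel, and put
$$C_\kappa=\frac{8\kappa}{\log(1+\kappa/\sigma^2)}.$$
Under the normalisation $k(z,z)\le1$ of Srinivas et al., we may take $\kappa=1$. This gives the constant $C_1$ of Wan et al.

### 3.3 Theoretical Analysis

We state the information-gain bounds first and the regret bounds afterwards. The proofs are in Apps. A and B. Define
$$\gamma_T(k)=\sup_{z_1,\dots,z_T}\tfrac12\log\det\big(\mathrm{Id}+\sigma^{-2}[k(z_r,z_s)]_{r,s\le T}\big).$$
Points may repeat, as they do in the original proof. We write $\gamma_T$ for the information gain of the auxiliary kernel.

**Theorem 3.1.** *For every $T\ge1$:*

1. $\gamma_T(k_h)\le\frac N2\log(1+\kappa_hT/\sigma^2)$.
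2. $\gamma_T(k)\le N\gamma_T(\lambda\kappa_hk_x)+\gamma_T(k_x)+\gamma_T(k_h)$.

*Hence, for $T\ge2$ and with constants depending only on $\sigma,\kappa_h,\lambda$, we have $\gamma_T(k_h)=O(N\log T)$ and*
$$\gamma_T(k)=O\big((\lambda N+1-\lambda)\gamma_T(k_x)+(N+2-2\lambda)\log T\big).$$

We need only one property of the local runs. The original regret proofs also use it (their Apps. D.4 and D.5).

**Assumption 3.1.** Every run satisfies $f(z_i^*)\ge f(c_i)$.

**Theorem 3.2 (categorical spaces).** *Let Assumption 3.1 hold, let $\zeta\in(0,1)$, and set $\beta_i=2\log(Ni^2\pi^2/(6\zeta))$. Suppose that for each $i$ some sample $g_i$ of the auxiliary GP agrees with $f$ at $z^*$ and $c_i$. Here "sample" means that, given the first $n_i$ entries, $g_i(h)\sim\mathcal N(\mu_{n_i}(h),s_{n_i}^2(h))$ for each $h$.*

1. *Under the amended rule,*
$$\Pr\Big\{R_I\le\sqrt{C_\kappa I\beta_I\gamma_I}\ \text{ for all }I\ge1\Big\}\ge1-\zeta.\tag{2}$$
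2. *Under the original rule, put $m_0=\lceil8N\log(27N^2/\zeta)\rceil$. With probability at least $1-\zeta$, for all $I\ge1$,*
$$R_I\le2\sqrt{I\beta_I\big(\kappa(N+m_0)+2\sigma^2N(1+\log I)\big)}.$$
*This gives the rate $O(\sqrt{I\beta_IN\log N\log I})$ of Theorem W3.3.*
3. *Under the original rule, $\sup_IR_I<\infty$ almost surely. This part holds for every $f$, without the hypothesis on $g_i$.*

**Theorem 3.3 (mixed spaces).** *Fix $f$ and $\zeta\in(0,1)$, and let Assumption 3.1 hold. Suppose that $|\xi_j|\le1$ and that $\xi_j$ has mean zero given the history, including $p_j$. Suppose also that for each $i$ some $g_i$ in the RKHS $\mathcal G_k$, with $\|g_i\|_k^2\le B$, agrees with $f$ at $z^*,c_i,p_1,\dots,p_{n_i}$. Then (2) holds under the amended rule with*
$$\beta_i=2B+300\gamma_i\log^3(i/\zeta).$$
*It also holds with $\beta_i=B+4\gamma_i+2\log(1/\zeta)$.*

**Discussion.** The conditions on $g_i$ are those of the original proofs, applied to the archive in use. We drop the requirement that $g_i$ pass through every local maximum. In Theorem 3.3, $g_i$ may depend on the whole trajectory, and $f$ need not lie in $\mathcal G_k$. The bound with the first choice of $\beta_i$ is sublinear when $\gamma_I^2\log^3I=o(I)$.

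The meaning of "sample" in Theorem 3.2 is the one Wan et al. rely on when they apply Lemma 5.1 of Srinivas et al. It holds with $g_i=f$ when $f\sim\mathrm{GP}(0,k_h)$ and the archived locations depend only on earlier entries and independent randomness. An archive consisting of the centres is an example. When the locations also depend on unarchived evaluations, it is a further assumption, which part 3 avoids.

The constant in Theorem 3.1 must depend on $\lambda$. For the linear kernel on $[0,1]^m$ and $\lambda=1/N$, the kernel $k$ has rank at least $Nm$. Thus $\gamma_T(k)\ge(Nm/2-o(1))\log T$, while the expression inside the $O(\cdot)$ has order $(N+m)\log T$.

## 4 Counterexamples

Both examples use one random initial point per run, initial Hamming radius one, and an exact local surrogate, as in Assumption W3.2.

### 4.1 Categorical Problems

The constant $C_1$ requires a normalised kernel. Take $\mathcal H=\{0,1\}^2$, $\omega=1$, $\ell_1=\ell_2=\ell$ and $f\sim\mathrm{GP}(0,k_h)$. As $\ell\to\infty$, the four values of $e^{-\ell/2}f$ converge in law to independent standard normal variables.

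So, with probability tending to some $p>0$, the initial point beats both its neighbours but lies at least $e^{\ell/2}$ below the opposite vertex. The run then stays where it began, and $R_1\ge e^{\ell/2}$. However, $\sqrt{C_1\beta_1\gamma_1}=O(\sqrt\ell)$. Hence (2), with $C_1$ in place of $C_\kappa$, fails for $\zeta<p$ and large $\ell$.

### 4.2 Mixed Problems

The original rule can give linear regret, however the kernel is scaled. Take $\mathcal H=\{0,1,2\}^3$, $\mathcal X=[0,1]$, $\lambda=1/2$, the Matérn 5/2 kernel, and zero noise. Define
$$f(h,x)=\#\{r:h_r=0\}-\#\{r:h_r=2\}\quad(h\ne222),\qquad f(222,x)=4.$$
Every function of $h$ alone lies in $\mathcal G_k$, because $k_h$ is positive definite and $k-k_h/2$ is a kernel. So the hypotheses of Theorem W3.4 hold with $g_i=f$.

Break ties in (1) lexicographically, and ties within a run uniformly at random. Let the trust region expand only after five consecutive improvements.

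Let $S$ be the set of the 20 words containing at most one 2. No word in $S$ is adjacent to $222$, so an improving step from $S$ cannot create a 2. Every word in $S$ other than $000$ has a better neighbour. A run that starts in $S$ therefore ends at some $(000,x)$ after at most four improvements. The coordinate $x$ is almost surely new, so this point is archived and no random point is drawn.

Suppose all archived points have categorical part $000$. Then the UCB is unchanged when a 2 is replaced by a 1, so the next centre has categorical part in $\{0,1\}^3$. The next initial point is within Hamming distance one of it, and hence lies in $S$.

The first run starts in $S$ with probability $20/27$. On that event, induction gives $R_I=I$ for all $I$.

For the Matérn 5/2 kernel on $[0,1]$, Srinivas et al. (2010, Theorem 5) give $\gamma_I(k_x)=O(I^{2/7}\log I)$. By Theorem 3.1, the bound asserted in Theorem W3.4 is $O(I^{11/14}\log^{5/2}I)$. That theorem therefore fails for $\zeta=1/2$.

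## 5 Conclusion and Future Work

Once the auxiliary GP observes the restart centres, the CASMOPOLITAN regret bounds follow from a determinant inequality, an orthogonal projection and scalar tail bounds. Without those observations the categorical rate survives, but the mixed-space guarantee fails. Our mixed counterexample has a continuum of local maxima. We leave open the rate of the original rule on mixed objectives with finitely many.

# Appendix

## A Primer on GP Posteriors as Projections

Here $k$ denotes the auxiliary kernel in either setting. With $K_n=[k(p_r,p_s)]_{r,s\le n}$ and $\mathbf k_n(z)=[k(p_j,z)]_{j\le n}$, the posterior is
$$\mu_n(z)=\mathbf k_n(z)^\top(K_n+\sigma^2\mathrm{Id})^{-1}y_{1:n},$$
$$s_n^2(z)=k(z,z)-\mathbf k_n(z)^\top(K_n+\sigma^2\mathrm{Id})^{-1}\mathbf k_n(z).$$

These formulae have a classical geometric meaning. In $\mathcal G_k\oplus\ell^2(\mathbb N)$, put
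$$w_z=(k(z,\cdot),0),\qquad v_j=(k(p_j,\cdot),\sigma e_j),$$
where $e_j$ is the $j$-th unit vector. Let $P_n$ be the orthogonal projection onto the span of $v_1,\dots,v_n$. These vectors have Gram matrix $K_n+\sigma^2\mathrm{Id}$, so
$$s_n(z)=\|w_z-P_nw_z\|,\qquad \mu_n(z)=\langle\theta,P_nw_z\rangle\tag{3}$$
for every $\theta$ such that $\langle\theta,v_j\rangle=y_j$ for all $j\le n$. Define
$$a_j=\frac{s_{j-1}^2(p_j)}{\sigma^2},\qquad b_j=\frac{f(p_j)-\mu_{j-1}(p_j)}{\sigma},\qquad U_n=B+\sum_{j\le n}\Big(\xi_j^2-\frac{(\xi_j+b_j)^2}{1+a_j}\Big).$$

**Lemma A.1.** *The following hold for every archive.*

(a) *If $J$ is a set of at most $T$ indices, then $\sum_{j\in J}\log(1+a_j)\le2\gamma_T$.*

(b) *If $\|g\|_k^2\le B$ and $g=f$ at $p_1,\dots,p_n$, then $(g(z)-\mu_n(z))^2\le U_ns_n^2(z)$ for all $z$.*

**Proof.** The Gram–Schmidt residuals
$$r_j=v_j-P_{j-1}v_j=(w_{p_j}-P_{j-1}w_{p_j})+(0,\sigma e_j)$$
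are mutually orthogonal, and $\|r_j\|^2=\sigma^2(1+a_j)$ by (3).

(a) The Gram determinant of $(v_j/\sigma)_{j\in J}$ is at most $e^{2\gamma_T}$. It equals the product of the squared distances from each of these vectors to the span of its predecessors in $J$. The $j$-th factor is at least $\|r_j\|^2/\sigma^2=1+a_j$.

(b) Take $\theta=(g,\sum_{j\le n}\xi_je_j)$. For $j\le n$ we have $\langle\theta,v_j\rangle=y_j$, so
$$\langle\theta,r_j\rangle=y_j-\mu_{j-1}(p_j)=\sigma(\xi_j+b_j).$$
By Pythagoras' theorem,
$$\|\theta-P_n\theta\|^2=\|\theta\|^2-\sum_{j\le n}\frac{\langle\theta,r_j\rangle^2}{\|r_j\|^2}\le U_n.$$
Now apply Cauchy–Schwarz to $g(z)-\mu_n(z)=\langle\theta-P_n\theta,\,w_z-P_nw_z\rangle$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

For $A\succeq0$ put $\Lambda(A)=\frac12\log\det(\mathrm{Id}+\sigma^{-2}A)$. This function is increasing in the positive semi-definite order and depends only on the nonzero eigenvalues. Hence, for symmetric $D$ with operator norm $\|D\|$,
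$$\Lambda(DAD)=\Lambda(A^{1/2}D^2A^{1/2})\le\Lambda(\|D\|^2A).\tag{4}$$
For $A'\succeq0$, the choice $D=(\mathrm{Id}+\sigma^{-2}A')^{-1/2}$ gives subadditivity:
$$\Lambda(A'+A)=\Lambda(A')+\Lambda(DAD)\le\Lambda(A')+\Lambda(A).$$

A square root of the Gram matrix on $\mathcal H$ gives $k_h(h,h')=\sum_{r=1}^Nu_r(h)u_r(h')$, where $u_r(h)^2\le\kappa_h$. Let $k'$ be any kernel on $\mathcal X$, with Gram matrix $A$ at $x_1,\dots,x_T$. The Gram matrix of $k_hk'$ at the points $(h_t,x_t)$ is $\sum_rD_rAD_r$, where $D_r=\mathrm{diag}(u_r(h_t))_{t\le T}$. Subadditivity and (4) yield
$$\gamma_T(k_hk')\le N\gamma_T(\kappa_hk').$$

For part 1, take $k'\equiv1$, whose Gram matrix has the single nonzero eigenvalue $T$. For part 2, take $k'=\lambda k_x$ and apply subadditivity to the three terms of $k$.

For the stated order, the term $N\gamma_T(\lambda\kappa_hk_x)$ vanishes when $\lambda=0$. Otherwise it is at most $\max(1,\kappa_h)N\gamma_T(k_x)$, since $\log(1+ca)\le\max(1,c)\log(1+a)$ for $a,c\ge0$. It remains to note that $\lambda N+1-\lambda\ge\max(1,\lambda N)$. ∎

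### B.2 From Confidence to Regret

**Lemma B.1.** *Let Assumption 3.1 hold and let $\beta_i$ be nondecreasing. Suppose that $g_i=f$ at $z^*$ and $c_i$, and that*
$$|g_i(z)-\mu_{n_i}(z)|\le\sqrt{\beta_i}\,s_{n_i}(z)\quad\text{for all }i,z.\tag{5}$$
*Then $R_I^2\le4I\beta_I\sum_{i\le I}s_{n_i}^2(c_i)$. Under the amended rule, $R_I^2\le C_\kappa I\beta_I\gamma_I$.*

**Proof.** Assumption 3.1, (5) and (1) give
$$f(z^*)-f(z_i^*)\le g_i(z^*)-g_i(c_i)\le2\sqrt{\beta_i}\,s_{n_i}(c_i).$$
Summing and applying Cauchy–Schwarz proves the first claim.

Under the amended rule, $c_i=p_{n_i+1}$, so $s_{n_i}^2(c_i)=\sigma^2a_{n_i+1}\le\kappa$. Concavity of the logarithm gives
$$s_{n_i}^2(c_i)\le\frac{\kappa\log(1+a_{n_i+1})}{\log(1+\kappa/\sigma^2)}.$$
Sum this using Lemma A.1(a) with $J=\{n_i+1:i\le I\}$. ∎

### B.3 Proof of Theorem 3.2

*Part 1.* For a standard normal $Z$ and $x\ge\sqrt2$,
$$\Pr\{|Z|>x\}\le\sqrt{2/\pi}\,x^{-1}e^{-x^2/2}\le\tfrac23e^{-x^2/2}.$$
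Since $\beta_i\ge2$, condition (5) fails with probability at most $\frac23\sum_iNe^{-\beta_i/2}=2\zeta/3$. Apply Lemma B.1.

*Part 2.* The same bound on the failure of (5) holds, so it remains to bound the variances. If $h$ occurs $r$ times among the first $n$ entries, the average of the corresponding $v_j$ has squared distance $\sigma^2/r$ from $w_h$. Thus $s_n^2(h)\le\sigma^2/r$ by (3).

Under the original rule, all but at most $N$ entries come from a stream of independent uniform points. Chernoff's bound for a binomial variable states that $\Pr\{X\le\mathbb EX/2\}\le e^{-\mathbb EX/8}$. Hence, for all $m\ge m_0$, each $h$ occurs at least $m/(2N)$ times among the first $m$ points of the stream, except with probability
$$N\sum_{m\ge m_0}e^{-m/(8N)}\le9N^2e^{-m_0/(8N)}\le\zeta/3.$$
Outside this event, $s_{n_i}^2(c_i)\le2N\sigma^2/(i-1-N)$ for $i>N+m_0$. Bound the earlier variances by $\kappa$ and use the first claim of Lemma B.1.

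*Part 3.* Let $r_i(h)$ and $\bar y_i(h)$ be the number and the mean of the observations archived at $h$ before run $i$. By the strong law of large numbers, $r_i(h)/i\to1/N$ and $\bar y_i\to f$ almost surely. The at most $N$ entries outside the stream do not affect these limits.

Let $K$ be the invertible Gram matrix on $\mathcal H$. Then
$$\mu_{n_i}=K\big(K+\sigma^2\mathrm{diag}(1/r_i)\big)^{-1}\bar y_i\to f,\qquad \beta_is_{n_i}^2(h)\le\beta_i\sigma^2/r_i(h)\to0.$$
So the UCB converges to $f$ on the finite set $\mathcal H$, and $c_i$ is a global maximiser for all large $i$. By Assumption 3.1, those runs incur no regret. ∎

### B.4 Proof of Theorem 3.3

By Lemmas A.1(b) and B.1, it suffices to show that $U_{n_i}\le\beta_i$ for all $i$ with probability at least $1-\zeta$. The case $i=1$ is immediate, since $U_0=B$.

Put $q_j=-b_j/(1+a_j)$, which is determined before $\xi_j$ is drawn. Using $\xi_j^2\le1$ and $a/(1+a)\le\log(1+a)$, we get
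$$U_j-U_{j-1}=\frac{a_j\xi_j^2-2\xi_jb_j-b_j^2}{1+a_j}\le\log(1+a_j)+2\xi_jq_j-q_j^2.\tag{6}$$

Fix $t>0$. Convexity and the noise hypothesis give
$$\mathbb E[e^{t\xi_jq_j}\mid\text{history}]\le\cosh(tq_j)\le e^{t^2q_j^2/2}.$$
Therefore $\exp\sum_{j\le n}(t\xi_jq_j-t^2q_j^2/2)$ is a nonnegative supermartingale starting at one. By Ville's inequality, such a process stays below $1/\delta$ for all $n$ with probability at least $1-\delta$.

Since $n_i\le2i$, two applications of Lemma A.1(a) give $\sum_{j\le n_i}\log(1+a_j)\le4\gamma_i$. Summing (6), we find that with probability at least $1-\delta$,
$$U_n\le B+4\gamma_i+(t-1)\sum_{j\le n}q_j^2+\frac2t\log\frac1\delta\qquad\text{for all }i\text{ and all }n\le n_i.\tag{7}$$
Taking $t=1$ and $\delta=\zeta$ proves the theorem for $\beta_i=B+4\gamma_i+2\log(1/\zeta)$.

For the original choice of $\beta_i$, fix $i\ge2$ and let $U=\max_{0\le n\le n_i}U_n$. Lemma A.1(b), applied to $g_i$ at $p_j$, gives $b_j^2\le a_jU$ for $j\le n_i$. Hence $q_j^2\le U\log(1+a_j)$, and so $\sum_{j\le n_i}q_j^2\le4\gamma_iU$.

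Now use (7) with $t=1/(8\gamma_i)$ and $\delta=\zeta/i^2$, and bound $t-1$ by $t$:
$$U\le B+4\gamma_i+\tfrac12U+16\gamma_i\log(i^2/\zeta).$$
Writing $L=\log(i/\zeta)\ge\log2$, we conclude that
$$U\le2B+(8+64L)\gamma_i\le2B+300L^3\gamma_i=\beta_i.$$
The failure probabilities sum to at most $\sum_{i\ge2}\zeta/i^2<\zeta$. ∎
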